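# Scarcity Prices in Dynamic Multi-Agent Systems: A Universal Price Trajectory and the Limits of Social Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study competitive equilibria of controllable linear agents that share a resource over an infinite horizon and have negative definite concave utilities. First, we show that an equilibrium exists for every feasible initial state. We then take consumption to be quadratic, and let a constant supply exceed the critical level needed for stabilization by a margin $\epsilon$. If the critical level is positive, prices diverge as $\epsilon\to0$, and for almost every initial state the normalized price trajectory has a limit that does not depend on the utilities. Next, assuming that no pole lies on the unit circle, we determine the price level. For almost every initial state, and under a non-resonance condition, $\epsilon$ times the sum of the prices converges in logarithmic mean to an explicit constant. It involves only the utilities of the agents that own the least unstable poles present in the limiting trajectory. Finally, for the same class of dynamics, we bound the worst price over quadratic utilities with weights at most $\delta$ and initial states with margin at least $\epsilon$ and bounded stable part. Its exact order is $\delta/\epsilon$ when the unstable poles are real. For almost all dynamics it is at most of order $\delta\log^*(1/\epsilon)/\epsilon$, where $\log^*$ is the iterated logarithm, and a generic single-input unstable oscillator attains this order.

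## I. Introduction

A price can coordinate a multi-agent system (MAS) whose members share a limited resource. At a competitive equilibrium, each agent solves its own control problem, the market clears, and the allocation is efficient. The price, however, may be more than the agents can pay. Social shaping [1], [2] addresses this by restricting the admissible utility functions so that the price stays below an agreed threshold.

Salehi, Chen, Ratnam, Petersen and Shi [1] developed this approach for agents with linear dynamics. Over a finite horizon, they gave sufficient bounds on the state weights of quadratic utilities. Over an infinite horizon, they proved that a zero-price equilibrium exists for small initial states, and that every equilibrium price eventually vanishes. A later paper [3] treats long finite horizons with network constraints. These results leave open the situation that motivates social shaping, in which the supply is barely sufficient. How high does the price rise then, whose preferences set it, and how much shaping is needed?

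In this paper, we answer these questions for unstable agents with quadratic consumption and constant supply $C$. Let $C_*$ be the critical supply for stabilization. Our main result is the scarcity law

$$\lambda_t\approx\frac{\bar\ell}{\log\mu}\cdot\frac{\chi_t}{C-C_*}\qquad\text{as }C\downarrow C_*,$$

for almost every initial state. The probability vector $\chi$ is determined by the dynamics, the consumption functions and the initial state. The number $\mu$ is the modulus of the least unstable pole present in $\chi$. Preferences enter through one number, $\bar\ell$, the average cost of holding the agents with such a pole at the edge of stabilizability.

The shape $\chi$ is obtained for arbitrary poles. The level requires that no pole lie on the unit circle and that a non-resonance condition hold. It is valid in logarithmic mean, and this cannot be improved to an ordinary limit: for a simple positive pole we identify a periodic modulation in the logarithm of the price.

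With no poles on the unit circle, we also bound the price uniformly over initial states with bounded stable part. This gives the exact order of the shaping threshold for real unstable poles, and for generic markets that contain a single-input unstable oscillator. It also shows that bounding the state weights alone, which suffices over a finite horizon, fails near the critical supply.

The closest control results concern the constrained linear quadratic regulator. Our existence proof adapts its reduction to a finite horizon [4], [5]. Goebel and Subbotin [6] showed, in continuous time, that the gradient of its value function diverges at the boundary of the feasible set. We know of no earlier rate or limit law for this divergence. The description of $C_*$ is classical minimum-effort duality [7], [8]. Three further ideas have guided the analysis: Hotelling's rule [9], the gradient inequality for barrier functions [10], and turnpike theorems, in which optimal paths forget the objective [11].

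Section II formulates the problem and Section III proves existence. Sections IV and V determine the shape and the level of the price. Section VI treats social shaping, Section VII gives examples, and Section VIII concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_1=\sum_t\|v(t)\|$. The letters $k$ and $K$ denote positive constants that may change between occurrences, and $a\asymp b$ means $kb\le a\le Kb$. The number of times the logarithm must be applied to $y$ to reach a value at most $1$ is $\log^*y$. A pole is *unstable* if its modulus exceeds $1$.

## II. Problem Formulation

### A. The Dynamic Multi-Agent Model

Agent $i\in\{1,\dots,n\}$ has dynamics

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad t\ge0.\tag{1}$$

At each step it receives the utility $f_i(x_i,u_i)$ and consumes $h_i(u_i)$ units of the resource. The total supply is $C(t)$. We work with the costs $\ell_i=-f_i$, write $x,u,A,B$ for the stacked quantities, and put $\ell=\sum_i\ell_i$ and $h=\sum_ih_i$. The following hypotheses are those of the local existence theorem in [1].

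**Assumption 1.** Each pair $(A_i,B_i)$ is controllable. Each $\ell_i$ is finite and convex, vanishes at the origin, and is positive elsewhere. Each $h_i$ is finite, convex and nonnegative, with $h_i(0)=0$. Moreover, $C(t)\ge\underline C>0$.

### B. Competitive Equilibrium and Social Welfare

Eliminating the trading decisions from the definition in [1] gives the following form.

**Definition 1.** A pair $(\lambda,u)$ with $\lambda_t\ge0$ is a *competitive equilibrium* if

(i) each $u_i$ minimizes $\sum_t[\ell_i(x_i(t),u_i(t))+\lambda_th_i(u_i(t))]$ subject to (1), with a finite value;

(ii) $h(u(t))\le C(t)$ for all $t$, with equality when $\lambda_t>0$.

The social welfare problem is

$$V=\inf_u\sum_{t\ge0}\ell(x(t),u(t))\quad\text{s.t. (1) and }h(u(t))\le C(t)\text{ for all }t.\tag{2}$$

An input is *feasible* if it satisfies these constraints at finite cost. The state $x(0)$ is feasible if it admits such an input. The sublevel sets of $\ell$ are compact and shrink to the origin, so finite cost implies $(x(t),u(t))\to0$.

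### C. The Critical Supply

**Assumption 2.** The supply is a constant $C=s^2$ with $s>0$, and $h_i(u_i)=u_i^\top H_iu_i$ with $H_i\succ0$.

After a change of input coordinates, $h(u)=\|u\|^2$. Split each agent's state into its unstable part and the remainder, with stacked matrices $(A_+,B_+)$ and $(A_-,B_-)$. Let $z\in\mathbb R^d$ and $x_-(0)$ be the corresponding parts of $x(0)$. Define

$$Mv=\sum_{t\ge0}A_+^{-t-1}B_+v(t),\qquad g_t(q)=B_+^\top(A_+^\top)^{-t-1}q,\qquad\Gamma(q)=\sum_{t\ge0}\|g_t(q)\|.\tag{3}$$

By controllability, $\Gamma$ is a norm and, uniformly in $t$ and $q$,

$$\max_{t\le j<t+d}\|g_j(q)\|\asymp\sum_{j\ge t}\|g_j(q)\|\asymp\|(A_+^\top)^{-t}q\|.\tag{4}$$

The *critical supply* is $C_*=s_*^2$, where

$$s_*=s_*(z)=\max\{q^\top z:\Gamma(q)\le1\}.\tag{5}$$

We write $\nu$ for a maximizer, $\epsilon=C-C_*$ for the *margin*, and $V(C)$ for the value of (2).

A feasible input satisfies $Mu=-z$. Hence, for every $q$,

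$$\sum_{t\ge0}\Delta_t(q)=s\Gamma(q)-q^\top z,\qquad\Delta_t(q):=s\|g_t(q)\|+g_t(q)^\top u(t)\ge0.\tag{6}$$

The sum is at least $(s-s_*)\Gamma(q)$, with equality at $q=\nu$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Then $x(0)$ is feasible if and only if $C>C_*$. If $C\downarrow C_*>0$, the number of steps with $\|u(t)\|\ge s_*/2$ tends to infinity uniformly over feasible inputs, and $V(C)\to\infty$.*

*Proof.* Let $z\ne0$ and let $u$ be feasible. By (4), $g_t(\nu)\ne0$ for infinitely many $t$. Since $u(t)\to0$, (6) gives $s>s_*$. At those times it also gives $\|u(t)\|\ge s-(s-s_*)/\|g_t(\nu)\|$, which proves the last statement.

Conversely, let $s>s_*$. The unstable states that can be cancelled in $T$ steps form a compact convex set with support function $s\sum_{t<T}\|g_t(q)\|$. This converges to $s\Gamma(q)$ uniformly on the unit sphere, so the set contains $z$ for large $T$. Finally, in a controllable system, a state with zero unstable part can be steered to the origin in finite time by arbitrarily small inputs [8]. ∎

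### D. Social Shaping Problem

Fix the dynamics, the consumption functions, $C$, and $\gamma\ge0$. Let $\bar\lambda(\delta,\epsilon)$ be the supremum of $\max_t\lambda_t$ over all equilibria with

$$\ell_i=x_i^\top Q_ix_i+u_i^\top R_iu_i,\qquad0\prec Q_i,R_i\preceq\delta I,\qquad\|x_-(0)\|\le\gamma,\qquad C-C_*\ge\epsilon.$$

Given a threshold $\lambda^\dagger$, we seek the largest $\delta=\delta_{\max}$ with $\bar\lambda(\delta,\epsilon)\le\lambda^\dagger$. Multiplying all costs by a constant multiplies the prices by that constant. Thus $\delta_{\max}=\lambda^\dagger/\bar\lambda(1,\epsilon)$.

## III. Existence over an Infinite Horizon

**Theorem 1.** *Let Assumption 1 hold. A competitive equilibrium exists if and only if $x(0)$ is feasible. The equilibrium inputs are then exactly the solutions of (2). Under Assumption 2, the totals $\|\lambda\|_1$ of the equilibrium prices are exactly the elements of $-\partial V(C)$.*

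For $T\le\infty$, let $\mathcal P_T$ denote (2) with the supply constraint imposed only for $t<T$.

**Lemma 1.** *There is $\eta>0$, depending only on $A,B,\ell,h,\underline C$, with the following property. If a solution of $\mathcal P_T$ costs at most $J$ from time $\tau$ onward, then $h(u(t))\le\underline C/2$ for $t\ge\tau+J/\eta$.*

*Proof.* Let $W(x)$ be the optimal cost from $x$ without supply constraints. It is finite by controllability and attained by coercivity and Fatou's lemma. It is convex, hence continuous, and $W(0)=0$. Choose $\eta_1>0$ so that $\ell\le\eta_1$ implies $h\le\underline C/2$. Choose $\eta>0$ so that $\ell(x,u)\le\eta$ implies $W(x)\le\eta_1$.

At some time $t'\in[\tau,\tau+J/\eta]$ the stage cost is at most $\eta$. An unconstrained optimal continuation from $x(t')$ costs at most $\eta_1$, so it satisfies every supply constraint. By optimality, the given solution also costs at most $\eta_1$ from $t'$ onward. ∎

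*Proof of Theorem 1.* Let $(\lambda,u)$ be an equilibrium. Then $u$ is feasible, so $u(t)\to0$ and $\lambda$ has finite support. Summing condition (i) over the agents gives, for every input $u'$,

$$\sum_t\ell(x,u)+\sum_t\lambda_tC(t)\le\sum_t\ell(x',u')+\sum_t\lambda_th(u'(t)).\tag{7}$$

Hence $u$ solves (2). For constant supply, (7) also gives $-\|\lambda\|_1\in\partial V(C)$.

Conversely, let $V<\infty$ and take an integer $T>V/\eta$. With terminal cost $W$, problem $\mathcal P_T$ is a coercive finite-dimensional convex program, and the zero input is a Slater point. It therefore has solutions and Lagrange multipliers. By Lemma 1, its solutions satisfy all the later constraints, so $\mathcal P_T$ and (2) have the same value and solutions. Extend the multipliers by zero. Every solution minimizes the Lagrangian, which separates over the agents, so Definition 1 holds.

Under Assumption 2, $V$ is finite and convex on $(C_*,\infty)$, so one $T$ serves for all nearby supplies. The multipliers of $\mathcal P_T$ are the negative subgradients of its value with respect to $(C(0),\dots,C(T-1))$. By the chain rule, their sums fill $-\partial V(C)$. ∎

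## IV. The Shape of the Price Trajectory

We now fix $x(0)$ and the utilities, and lower the supply. All limits hold for any choice of equilibria.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $z\ne0$. Then $\|\lambda\|_1\to\infty$ as $C\downarrow C_*$. If the maximizer $\nu$ in (5) is unique, which holds for almost every $z$, then*

$$\Big\|\frac{\lambda}{\|\lambda\|_1}-\chi\Big\|_1\to0,\qquad\chi_t:=\|g_t(\nu)\|.$$

*Proof.* The total diverges because $V$ is convex and $V(C)\to\infty$. The maximizer is unique wherever the norm $s_*(\cdot)$ is differentiable, hence almost everywhere.

Pass to a subsequence along which $\lambda/\|\lambda\|_1\to\hat\chi$ and $u\to u^*$ pointwise. Then $\sum_t\hat\chi_t\le1$, $\|u^*(t)\|\le s_*$ and $Mu^*=-z$.

Let $v$ be finitely supported with $Mv=-z$. For any $\xi>0$, we can continue $v$ by inputs of squared norm at most $\xi$ and reach the origin [8]. Insert this input in (7), divide by $\|\lambda\|_1$, pass to the limit, and let $\xi\to0$. We obtain

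$$C_*\le\sum_t\hat\chi_t\|v(t)\|^2.$$

This extends to every bounded $v$ with $Mv=-z$: truncate $v$ and restore the constraint by a vanishing correction in the first $d$ steps.

Taking $v=u^*$ shows that $\sum_t\hat\chi_t=1$ and that $\|u^*(t)\|=s_*$ whenever $\hat\chi_t>0$. It also shows that $u^*$ minimizes the right-hand side subject to $Mv=-z$. The functional $v\mapsto\sum_t\hat\chi_tu^*(t)^\top v(t)$ therefore vanishes on $\ker M$, so $\hat\chi_tu^*(t)=-s_*g_t(q)$ for some $q$. It follows that

$$\hat\chi_t=\|g_t(q)\|,\qquad\Gamma(q)=1,\qquad q^\top z=-\sum_tg_t(q)^\top u^*(t)=s_*.$$

Thus $q=\nu$. Pointwise convergence of probability vectors to a probability vector implies convergence in $\|\cdot\|_1$. ∎

## V. The Level of the Price Trajectory

**Assumption 3.** No eigenvalue of $A$ lies on the unit circle.

Put $G_j=(0,A_-^{j-1}B_-)$ for $j\ge1$ and $G_j=(-A_+^{j-1}B_+,0)$ for $j\le0$, where the blocks are the unstable and stable components. Fix $\varrho<1$ with $\|A_-^j\|+\|A_+^{-j}\|\le K\varrho^j$ for $j\ge0$.

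For a bounded input $v$ on $\mathbb Z$, the unique bounded solution of (1) is $(\mathcal Gv)(t)=\sum_jG_{t-j}v(j)$. We extend one-sided inputs by zero. A feasible trajectory is then $x(t)=A^tx_-(0)+(\mathcal Gu)(t)$. For an interval $I$ with endpoints $t_1,t_2$, summing the kernel across the endpoints gives

$$\|\mathcal G(1_Iv)-1_I\mathcal Gv\|_1\le K\sum_j\big(\varrho^{|j-t_1|}+\varrho^{|j-t_2|}\big)\|v(j)\|.\tag{8}$$

### A. A Uniform Price Ceiling

Let $\|x_-(0)\|\le\gamma$. Fix a ball about the origin whose interior contains every pair $(A^tx_-(0)+(\mathcal Gv)(t),v(t))$ with $\sup_t\|v(t)\|\le s$. Let $L$ be a Lipschitz constant of $\ell$ on this ball. In this subsection, the ball and all constants depend only on $A,B,H_i,C,\gamma$, and are uniform for $C$ in compact subsets of $(0,\infty)$.

We use two conditions on an agent.

**(S0)** $B_i$ has full row rank, or the argument of every unstable pole of $A_i$ is a rational multiple of $\pi$.

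**(S1)** The unstable poles of $A_i$ are simple, two have equal modulus only if they are conjugate, and no argument is $\pi$ times a Liouville number.

Condition (S0) covers real poles, and (S1) holds for almost every $A_i$. For rational $A_i$, the last clause of (S1) follows from Baker's theorem on linear forms in logarithms [12, Ch. 3]. Define

$$\mathcal L(y)=\begin{cases}1&\text{if every agent satisfies (S0)},\\ \log^*(2+y)&\text{otherwise, if every agent satisfies (S0) or (S1)},\\ \log(2+y)&\text{in all remaining cases}.\end{cases}$$

**Theorem 3.** *Let Assumptions 1–3 hold. For every feasible initial state with $\|x_-(0)\|\le\gamma$, every equilibrium satisfies*

$$\|\lambda\|_1\le KL\,\frac{\mathcal L(1/\epsilon)}{\epsilon}.$$

Two lemmas are needed. The first says that the price stays within a bounded distance of the norm of a linear recurrence sequence. Put $\psi(y)=\min(y,1/y)$, with $\psi(0)=0$, and $\Psi(q)=\sum_t\psi(\|g_t(q)\|)$.

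**Lemma 2.** *For every equilibrium there is $p\in\mathbb R^d$ such that, for all finitely supported $v$,*

$$\sum_{t\ge0}\Big[\ell(x+\mathcal Gv,u+v)-\ell(x,u)+\lambda_t\big(\|u+v\|^2-\|u\|^2\big)+g_t(p)^\top v\Big]\ge0,\tag{9}$$

*where the sequences are evaluated at $t$. Moreover, with $E=KL$ and for all $t,\tau\ge0$,*

$$\|2\lambda_tu(t)+g_t(p)\|\le E,\qquad\big|2s\lambda_t-\|g_t(p)\|\big|\le E,\tag{10}$$

$$\sum_{t\ge\tau}\big[\ell(x(t),u(t))+C\lambda_t\big]\le KL+s\sum_{t\ge\tau}\|g_t(p)\|,\tag{11}$$

$$s\Gamma(p)-p^\top z\le2sE\,\Psi(p/E).\tag{12}$$

*Proof.* Let $D(v)$ be the sum in (9) without the terms $g_t(p)^\top v$. It is finite and convex. If $Mv=0$, then $x+\mathcal Gv$ starts at $x(0)$, so $D(v)\ge0$ by Definition 1. The map $M$ is onto. Hence $y\mapsto\inf\{D(v):Mv=y\}$ is convex, never $+\infty$, and zero at the origin. It is therefore finite and has a subgradient $-p$ at the origin. This is (9).

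Take $v$ supported at one time and let it tend to zero. The cost terms in (9) total at most $KL\|v\|_1$ in absolute value, which gives the first bound in (10). The second follows from $\lambda_t\|u(t)\|=\lambda_ts$.

Next take $v=-1_Iu$ with $I=[\tau,\tau']$. By (8), $x+\mathcal Gv$ differs from $(1-1_I)x$ by at most $K$ in $\|\cdot\|_1$. Substituting in (9) and letting $\tau'\to\infty$ gives (11).

Finally, for any vector $g$ and any $E'>0$,

$$\|2\lambda_tu(t)+g\|\le E'\quad\Longrightarrow\quad s\|g\|+g^\top u(t)\le2sE'\psi(\|g\|/E').\tag{13}$$

This is immediate if $\|g\|\le E'$. Otherwise $\lambda_t>0$, so $\|u(t)\|=s$. The angle $\alpha$ between $u(t)$ and $-g$ is then acute, with $\sin\alpha\le E'/\|g\|$. Thus $s\|g\|(1-\cos\alpha)\le s\|g\|\sin^2\alpha\le sE'^2/\|g\|$. Summing (13) with $g=g_t(p)$ and using (6) proves (12). ∎

Inequality (12) reduces the price bound to counting the times at which a decaying recurrence has size near $1$.

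**Lemma 3.** *For all $q$, we have $\Psi(q)\le K\mathcal L(\Gamma(q))$.*

*Proof.* The logarithmic bound follows from $\psi\le1$ and $\|g_t(q)\|\le K\varrho^t\Gamma(q)$.

For the other bounds, note that $\psi(cy)\le\max(c,1/c)\psi(y)$, and that a vector's norm is comparable to the norm of its largest block. We may therefore treat each agent, or each scalar component, separately.

If $B_i$ has full row rank, the agent's block of $g_t(q)$ is comparable to its block of $(A_+^\top)^{-t}q$. In a suitable norm, the latter contracts by a fixed factor at every step. Its contribution is bounded by two geometric series.

In the remaining cases, split time into residue classes modulo an integer $r$, chosen so that every pole with rational angle has a positive $r$th power. Let $y_t$ be one scalar component along one class.

*Rational angles.* Here $y_t=\sum_jP_j(t)\varrho_j^t$ with real polynomials $P_j$ of bounded degree and $0<\varrho_j<1$. A nonzero real exponential polynomial has fewer real zeros than it has coefficients [13, Part V, Problem 75]. Applied to $y_t\pm2^m$, this shows that $\{t:2^m\le|y_t|<2^{m+1}\}$ is a union of at most $K$ intervals.

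The sequence also satisfies a fixed stable recurrence of order at most $d$. If $d$ consecutive terms are below $2^{m+1}$ in modulus, all terms are below $2^m$ after at most $K$ further steps. Each interval therefore contains at most $K$ integers, and $\sum_t\psi(|y_t|)\le K\sum_{m\in\mathbb Z}2^{-|m|}$.

*Condition (S1).* Here

$$y_t=\sum_jc_j\varrho_j^t\cos(\omega_jt+\varphi_j),\qquad0\le c_j\le K\Gamma(q),$$

with distinct $\varrho_j\in(0,1)$. For each $j$, either the cosine is identically $\pm1$, or $|\sin(m\omega_j)|\ge km^{-K}$ for all integers $m\ge1$.

Let $Y_t=\max_jc_j\varrho_j^t$. The times with $Y_t\le1$ contribute at most $K$. The others form at most $d$ intervals, each of length at most $K\log(2+\Gamma(q))$, on each of which one index $j$ attains the maximum.

In such an interval, let $l$ be the distance from $t$ to the nearer endpoint. For a fixed $\vartheta<1$, we have $Y_t\ge\vartheta^{-l}$, and each other term has modulus at most $\vartheta^lY_t$. Call $t$ exceptional if $|\cos(\omega_jt+\varphi_j)|\le2d\vartheta^{l/2}$. At all other times $|y_t|\ge\vartheta^{-l/2}$, so those times contribute at most $K$.

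If the cosine is constant, exceptional times have bounded $l$. Otherwise, two exceptional times at distances $l<l'$ from the same nearer endpoint satisfy

$$k(l'-l)^{-K}\le|\sin((l'-l)\omega_j)|\le4d\vartheta^{l/2}.$$

Hence $l'\ge k\vartheta^{-l/K}$. The successive distances grow like a tower of exponentials, so there are at most $K\log^*(2+\Gamma(q))$ exceptional times. ∎

*Proof of Theorem 3.* Put $y=\Gamma(p)/E$. Since $p^\top z\le s_*\Gamma(p)$ and $s-s_*\ge\epsilon/(2s)$, inequality (12) and Lemma 3 give $y\le K\mathcal L(y)/\epsilon$. As $\mathcal L(y)\le K\sqrt{1+y}$, we get $y\le K/\epsilon^2$. Substituting back gives $y\le K\mathcal L(1/\epsilon)/\epsilon$. Now apply (11) with $\tau=0$. ∎

### B. The Scarcity Law

Fix $x(0)$ and the utilities again. Constants may now depend on both.

By the Jordan form, every $q\ne0$ satisfies $\|(A_+^\top)^{-t}q\|\asymp(t+1)^j\mu^{-t}$ for some integer $j\ge0$ and some unstable modulus $\mu$. The vectors that decay at least this fast form a subspace $\mathcal N_{j,\mu}$. Let $\mathcal F$ be the countable family consisting of the subspaces $\mathcal N_{j,\mu}^\perp$ and the ranges of $A_+^{-t-1}B_+$, $t\ge0$.

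**Definition 2.** A vector $z\ne0$ is *regular* if $\nu$ is unique and, for each $F\in\mathcal F$ orthogonal to $\nu$, the function $s_*(\cdot)$ is constant on a neighborhood of $z$ in $z+F$.

Almost every $z$ is regular. Indeed, fix a vector $e$. On a line parallel to $e$, the convex function $s_*(\cdot)$ has zero derivative only on its interval of minimizers, which has at most two endpoints. By Fubini's theorem, for almost every $z$, the equality $\nu^\top e=0$ implies local constancy along $e$. Apply this to a basis of each $F$ and use convexity.

From now on, $(j,\mu)$ is the decay class of $\nu$, and $w_t=(t+1)^j\mu^{-t}$. Then

$$g_t(\nu)=w_t\big(b(t)+o(1)\big),$$

where $b$ is a vector trigonometric polynomial whose frequencies are arguments of poles of modulus $\mu$. It is nonzero by (4). For $t\in\mathbb Z$, define the *holding trajectory* and its average cost by

$$u^\circ(t)=-s_*\frac{b(t)}{\|b(t)\|},\qquad x^\circ=\mathcal Gu^\circ,\qquad\bar\ell=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell(x^\circ(t),u^\circ(t)),$$

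with $u^\circ(t)=0$ when $b(t)=0$. The holding trajectory does not depend on the utilities. Agents without a pole of modulus $\mu$ are at rest along it, and contribute nothing to $\bar\ell$.

**Theorem 4.** *Let Assumptions 1–3 hold, let $z$ be regular, and let $\epsilon=C-C_*\downarrow0$.*

*(i) We have $k/\epsilon\le\|\lambda\|_1\le K\mathcal L(1/\epsilon)/\epsilon$. The last time with a positive price is $(1+o(1))\log(1/\epsilon)/\log\mu$.*

*(ii) Suppose that no ratio of two distinct poles of modulus $\mu$ is a root of unity. Then $\bar\ell$ exists and is positive, and*

$$\lim_{\epsilon\to0}\frac{V(C_*+\epsilon)}{\log(1/\epsilon)}=\lim_{\epsilon\to0}\frac1{\log(1/\epsilon)}\int_\epsilon^1\xi\,\|\lambda(C_*+\xi)\|_1\,\frac{d\xi}{\xi}=\frac{\bar\ell}{\log\mu}.\tag{14}$$

*Proof.* (i) Let $p$ be given by Lemma 2 and put $\Lambda=\Gamma(p)$. Proposition 1 and (11) show that $\Lambda\to\infty$. By (12) and Lemma 3,

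$$(s-s_*)\Lambda+(s_*\Lambda-p^\top z)\le K\log\Lambda.\tag{15}$$

Both terms are nonnegative. Since $\nu$ is unique, $p/\Lambda\to\nu$.

Let $F\in\mathcal F$ be orthogonal to $\nu$. For all $e$ in a fixed small ball of $F$, regularity gives $p^\top(z\pm e)\le s_*\Lambda$. Hence $|p^\top e|\le K\log\Lambda$ by (15). Finitely many such subspaces span the sum of all of them. Let $p''$ be the orthogonal projection of $p$ onto this sum, and let $p'=p-p''$.

Then $\|p''\|\le K\log\Lambda$ and $p'\in\mathcal N_{j,\mu}$. Also, $g_t(p')=0$ whenever $g_t(\nu)=0$. Uniformly in $t$,

$$\|(A_+^\top)^{-t}(p'-\Lambda\nu)\|\le o(\Lambda)\,w_t,\qquad\|(A_+^\top)^{-t}p''\|\le K\varrho^t\log\Lambda.\tag{16}$$

Let $\tau$ be the first time with $\Lambda w_\tau\le1$. Then $\Lambda w_\tau>1/\mu$ and $\tau\sim\log\Lambda/\log\mu$. By (4) and (16), $\sum_{t\ge\tau}\|g_t(p)\|\le K$. By (11), the cost and the sum of the prices from $\tau$ onward are bounded. Using (10) before $\tau$, we obtain

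$$2s\|\lambda\|_1=\Lambda+O(\log\Lambda).\tag{17}$$

Lemma 1, with $\underline C=C_*$, provides a constant $l_0$ such that $\|u(t)\|^2\le C_*/2$, and hence $\lambda_t=0$, for $t\ge\tau+l_0$. Therefore

$$s-s_*\ge\sum_{t\ge\tau+l_0}\Delta_t(\nu)\ge kw_\tau\ge k/\Lambda.$$

Together with (17) and Theorem 3, this proves the bounds. Together with (15), it gives $\log\Lambda\sim\log(1/\epsilon)$.

For a large fixed $l$, (4) and (16) show that $\|g_t(p)\|>E$ at some $t\in[\tau-l,\tau-l+d)$. The price there is positive by (10). The last positive price thus occurs at $\tau+O(1)$.

(ii) Let $\mu e^{\mathrm i\omega_m}$ be the distinct poles of modulus $\mu$, and put $\theta=(e^{-\mathrm i\omega_m})_m$. The powers of $\theta$ are equidistributed for Haar measure in the compact group that they generate [14, Ch. 4]. We can write $b(t)=\mathsf b(\theta^t)$ with $\mathsf b$ real-analytic on this group.

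If the group has $r$ connected components, each is a translated torus and is the closure of a progression $\{\theta^{t_0+rt}\}$. By hypothesis, the numbers $e^{-\mathrm ir\omega_m}$ are distinct. A Vandermonde argument shows that $\mathsf b$ vanishes identically on no component, so its zero set is Haar-null.

It follows that $u^\circ(t)$ is a bounded, almost everywhere continuous function of $\theta^t$. So is $x^\circ(t)$, because its defining series converges uniformly. Equidistribution gives the existence of $\bar\ell$. It is positive because $\|u^\circ\|=s_*$ almost everywhere. Moreover, the upper density of $\{t:\|b(t)\|\le\xi\}$ tends to zero with $\xi$.

When $g_t(\nu)\ne0$, the bound $\|u(t)\|\le s$ gives

$$\Big\|u(t)+s\frac{g_t(\nu)}{\|g_t(\nu)\|}\Big\|^2\le\frac{2s\Delta_t(\nu)}{\|g_t(\nu)\|}\le\frac{2s(s-s_*)}{\|g_t(\nu)\|}.$$

Fix $\xi>0$. By (15), the right-hand side tends to zero uniformly over the times $t\in[\xi\tau,(1-\xi)\tau]$ with $\|b(t)\|>\xi$. Letting $\xi\to0$ gives $\sum_{0\le t<\tau}\|u(t)-u^\circ(t)\|=o(\tau)$. By (8), the same holds for the states.

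The cost from $\tau$ onward is bounded, so $V=(\bar\ell+o(1))\tau$. This is the first limit in (14). By Theorem 1, the integral in (14) equals $V(C_*+\epsilon)-V(C_*+1)$, which gives the second. ∎

### C. The Exact Law for a Simple Positive Pole

**Theorem 5.** *Let Assumptions 1–3 hold and let $z$ be regular. Suppose that $\mu$ is a simple eigenvalue of $A$ and is its only eigenvalue of that modulus. Suppose that it belongs to agent 1, and that $\ell_1$ is strictly convex. Then there is a positive continuous function $\Phi$ of period $1$ such that, as $C\downarrow C_*$,*

$$\big\|(C-C_*)\lambda-\Phi(\log_\mu\|\lambda\|_1)\,\chi\big\|_1\to0.$$

*The function $\Phi$ has mean $\bar\ell/\log\mu$ and does not depend on the utilities of agents $2,\dots,n$.*

*Proof.* We keep the preceding notation. Now $w_t=\mu^{-t}$, and $b$ is a constant vector supported on the inputs of agent 1. Each $g_t(\nu)$ is either zero or has norm at least $k\mu^{-t}$.

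*Step 1: the margin is used near time $\tau$.* By (6),

$$(s-s_*)\Lambda=\sum_t\Delta_t(\Lambda\nu),\qquad(s-s_*)\Gamma(p')\le\sum_t\Delta_t(p'),$$

and $\Gamma(p')\sim\Lambda$. Fix $l$. For $|t-\tau|\le l$, corresponding terms of the two sums are bounded and differ by $o(1)$, by (16). The terms of the second sum with $t>\tau+l$ total at most $K\mu^{-l}$.

For $t<\tau-l$, either $g_t(p')=0$ or $\|g_t(p')\|\ge k\mu^{\tau-t}$. Apply (13) with $E'=E+K\varrho^t\log\Lambda$. These terms total at most

$$K\sum_{t<\tau-l}(1+\varrho^{2t}\log^2\Lambda)\mu^{t-\tau}\le K\mu^{-l}+o(1).$$

All terms are nonnegative, so the two sums give

$$(s-s_*)\Lambda=\sum_{|t-\tau|\le l}\Delta_t(\Lambda\nu)+O(\mu^{-l})+o(1).\tag{18}$$

*Step 2: the limit near time $\tau$.* For $\sigma>0$, call a two-sided input $\hat u$ a *$\sigma$-transition* if:

- $\|\hat u(t)\|\le s_*$ for all $t$;
- $\hat u(t)\to-s_*b/\|b\|$ as $t\to-\infty$, and $\hat u(t)\to0$ as $t\to\infty$;
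- for every finitely supported $v$ with $\sup_t\|\hat u(t)+v(t)\|\le s_*$,

$$\sum_{t\in\mathbb Z}\big[\ell(\mathcal G(\hat u+v),\hat u+v)-\ell(\mathcal G\hat u,\hat u)+\sigma\mu^{-t}b^\top v\big]\ge0.\tag{19}$$

If $\Lambda\mu^{-\tau}\to\sigma$, then $g_{\tau+t}(p)\to\sigma\mu^{-t}b$ by (16). Every pointwise limit of $u(\tau+\cdot)$ is then a $\sigma$-transition. Its limit at $-\infty$ follows from (10), and its limit at $+\infty$ from (11). To obtain (19), replace $u(\tau+t)$ by $\hat u(t)+v(t)$ on the support of $v$ and pass to the limit in (9). The price terms there are nonpositive and may be dropped.

*Step 3: uniqueness.* In (19), choose $v$ to cancel the inputs of agents $2,\dots,n$ on $[-l,l]$. The linear term is zero. These inputs vanish at $\pm\infty$, so (8) shows that the cost of these agents on $[-l,l]$ is at most $o(1)$ as $l\to\infty$. They are therefore at rest.

Now let $\hat u,\hat u'$ be two $\sigma$-transitions, and put $v=\frac12 1_{[-l,l]}(\hat u'-\hat u)$. Add (19) for $(\hat u,v)$ and for $(\hat u',-v)$. The linear terms cancel. Write $\zeta=(\mathcal G\hat u,\hat u)$ and $\zeta'=(\mathcal G\hat u',\hat u')$. Since $\hat u'-\hat u$ vanishes at $\pm\infty$, (8) gives

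$$\sum_{|t|\le l}\Big[\ell(\zeta)+\ell(\zeta')-2\ell\Big(\frac{\zeta+\zeta'}2\Big)\Big]\le o(1).$$

Strict convexity of $\ell_1$ forces $\hat u=\hat u'$. Only agent 1 was perturbed in this comparison. It therefore also applies to transitions arising from different utilities of the other agents.

*Step 4: conclusion.* By Theorem 1, $\|\lambda\|_1$ takes every sufficiently large value as $C\downarrow C_*$. By (17), every $\sigma\in(1/\mu,1)$ occurs as a limit in Step 2, as does at least one endpoint. A time shift multiplies $\sigma$ by a power of $\mu$. Thus a unique transition exists for each $\sigma>0$, and

$$\Phi_0(\sigma)=\sigma\sum_{t\in\mathbb Z}\mu^{-t}\big(s_*\|b\|+b^\top\hat u(t)\big)$$

satisfies $\Phi_0(\mu\sigma)=\Phi_0(\sigma)$. By (18), it is finite, and $(s-s_*)\Lambda\to\Phi_0(\sigma)$ along every sequence with $\Lambda\mu^{-\tau}\to\sigma$. A diagonal argument gives continuity. It is positive because $\hat u(t)\to0$ at $+\infty$.

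Put $\Phi(y)=\Phi_0(2s_*\mu^y)$. By (17), $\epsilon\|\lambda\|_1=\Phi(\log_\mu\|\lambda\|_1)+o(1)$. Theorem 2 now gives the stated convergence.

Finally, the concave function $m\mapsto\min_C[V(C)+m(C-C_*)]$ has derivative $(\Phi(\log_\mu m)+o(1))/m$ almost everywhere. By (14), it is asymptotic to $\bar\ell\log m/\log\mu$. Integrating the derivative identifies the mean of $\Phi$. ∎

## VI. Social Shaping over an Infinite Horizon

**Theorem 6.** *Consider controllable agents satisfying Assumptions 2 and 3, with at least one unstable pole. The following hold for all $\delta>0$ and all sufficiently small $\epsilon$, with constants independent of both.*

*(i) We have $k\delta/\epsilon\le\bar\lambda(\delta,\epsilon)\le K\delta\,\mathcal L(1/\epsilon)/\epsilon$.*

*(ii) Suppose that some agent has two states, one input, and poles $\mu e^{\pm\mathrm i\omega}$, where $\mu>1$ and $\omega/\pi$ is irrational and not a Liouville number. Then $\bar\lambda(\delta,\epsilon)\ge k\delta\log^*(1/\epsilon)/\epsilon$.*

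*Consequently, $\delta_{\max}\asymp\lambda^\dagger\epsilon$ if all agents satisfy (S0). If all agents satisfy (S0) or (S1), and one is as in (ii), then $\delta_{\max}\asymp\lambda^\dagger\epsilon/\log^*(1/\epsilon)$.*

*Proof.* (i) The upper bound is Theorem 3, since $L\le K\delta$. With quadratic costs, replacing $(x(0),C)$ by $(\alpha x(0),\alpha^2C)$ leaves the prices unchanged. Choose a regular state with zero stable part and critical supply $C$, and scale it to have margin $\epsilon$. Theorems 2 and 4(i) give the lower bound.

(ii) Start all other agents at the origin, where they remain. By scaling, we may take $C=1$ and use any fixed positive definite quadratic cost.

*Step 1: choice of a phase.* Dirichlet's theorem and the bound $|\sin(m\omega)|\ge km^{-K}$ imply that any $K\xi^{-K}$ consecutive multiples of $\omega$ are $\xi$-dense modulo $\pi$. We construct integers $l_1<l_2<\cdots$ and nested closed intervals $J_r$, of length at least $\mu^{-l_r}/2$, such that

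$$\tfrac12\le\mu^{l_r}|\sin(\omega l_r+\varphi)|\le1\qquad\text{for }\varphi\in J_r.\tag{20}$$

Start with a large $l_1$. Given $J_r$, choose $l_{r+1}\in[2l_r,K\mu^{Kl_r}]$ so that $\varphi\mapsto\sin(\omega l_{r+1}+\varphi)$ has a zero in the middle third of $J_r$. An interval $J_{r+1}\subset J_r$ satisfying (20) lies beside that zero.

Fix $\varphi\in\bigcap_rJ_r$. For a large integer $T$, the number $m$ of indices with $l_r\le T$ is at least $k\log^*T$.

*Step 2: choice of an initial state.* The sequences $g_t(q)$, for $q\in\mathbb R^2$, are exactly

$$\mu^{T-t}\big[\alpha\sin(\omega(T-t)+\varphi)+\beta\cos(\omega(T-t)+\varphi)\big],$$

and $\Gamma(q)\asymp\mu^T(|\alpha|+|\beta|)$. Let $p$ correspond to $(\alpha,\beta)=(1,0)$. Take $\ell=\eta\|x\|^2+u^2$, and minimize

$$\sum_{t\ge0}\big[\ell((\mathcal Gu)(t),u(t))+g_t(p)u(t)\big]\qquad\text{over }|u(t)|\le1.$$

A minimizer exists by lower semicontinuity in the product topology, and it has finite cost. Put $x(0)=-Mu$. The linear term is constant over the feasible inputs for this state. Hence $u$ solves (2), and is an equilibrium input by Theorem 1.

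The partial derivative of the objective in $u(t)$ is $2u(t)+g_t(p)+\xi_t$, with $|\xi_t|\le K\eta$. Fix $\eta$ so that $|\xi_t|\le1/2$. By (20), $|u(T-l_r)|\le3/4$ for $r\le m$.

For large $t$, this derivative and the price both vanish. Comparison with the first-order condition for (9) shows that the vector $\tilde p$ of Lemma 2 satisfies $g_t(\tilde p)=g_t(p)$ for large $t$. Thus $\tilde p=p$. Now (4) and (10) give

$$\max_t\lambda_t\ge k\mu^T-K.\tag{21}$$

*Step 3: the margin.* Let the maximizer $\nu$ for $x(0)$ correspond to $(\alpha,\beta)$. By (20),

$$|g_{T-l_r}(\nu)|\ge\tfrac12|\alpha|-\mu^{l_r}|\beta|\quad(r<m),\qquad|g_{T-l_m}(\nu)|\ge\tfrac12\mu^{l_m}|\beta|-|\alpha|.$$

Since $l_{r+1}\ge2l_r$, these bounds sum to at least $km(|\alpha|+|\beta|)$ for large $m$. By (6) and $\Gamma(\nu)=1$,

$$C-C_*\ge1-s_*\ge\frac14\sum_{r\le m}|g_{T-l_r}(\nu)|\ge k_0\,\mu^{-T}\log^*T$$

for a constant $k_0>0$. Given $\epsilon$, take the largest $T$ for which the last expression is at least $\epsilon$. Then $\mu^T\ge k\log^*(1/\epsilon)/\epsilon$, and (21) completes the proof. ∎

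The finite-horizon sets in [1] restrict only the weights $Q_i$. Part (i) below shows that no such restriction works near the critical supply. Part (ii) shows that restricting both weights costs little welfare there.

**Proposition 2.** *Let Assumptions 1–3 hold with quadratic costs, and let $C\downarrow C_*>0$.*

*(i) For fixed $R_i\succ0$, the peak price tends to infinity uniformly over $0\prec Q_i\preceq I$.*

*(ii) Assume the hypotheses of Theorem 4(ii). Replace the true costs by any fixed positive definite quadratic costs, multiplied by a common positive factor that may depend on $C$. The true cost of the resulting equilibrium is $(1+o(1))V(C)$.*

*Proof.* (i) The constant $L$ is uniform over these weights. By Proposition 1, the input cost alone diverges uniformly. Hence $\Gamma(p)\to\infty$ uniformly by (11). The claim follows from (4) and (10).

(ii) The common factor does not change the allocation. By the proof of Theorem 4, the trajectory stays within $o(\tau)$ of the holding trajectory in $\|\cdot\|_1$ until time $\tau\sim\log(1/\epsilon)/\log\mu$. Its true cost up to that time is therefore $(\bar\ell+o(1))\tau$. Its remaining true cost is bounded, because any two positive definite quadratic forms are comparable. Now apply (14). ∎

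## VII. Illustrative Examples

### A. First-Order Agents

Consider scalar agents with quadratic costs and $H_i=1$. Suppose that every unstable agent starts away from the origin, and that $A_1>1$ is strictly smaller than the modulus of every other unstable pole.

The norm $\Gamma$ is smooth and strictly convex. Hence $\nu$ is unique, and $z=s_*\nabla\Gamma(\nu)$ shows that no entry of $\nu$ vanishes. No nonzero member of $\mathcal F$ is orthogonal to $\nu$, so $z$ is regular. Theorem 5 applies with

$$\chi_t=\Big(\sum_{|A_i|>1}\nu_i^2B_i^2A_i^{-2t-2}\Big)^{1/2},\qquad\frac{\bar\ell}{\log\mu}=\frac{C_*}{\log A_1}\Big(R_1+\frac{Q_1B_1^2}{(A_1-1)^2}\Big).$$

The more unstable agents are stabilized first. Agent 1 is then held at a constant state and absorbs almost the whole supply. For any fixed number of agents, its preferences are the only ones that affect the leading term of the price.

The ceiling can also be made explicit. Suppose that $||A_i|-1|\ge\vartheta$ with $0<\vartheta\le1$, that $|B_i|\le\beta$, and that $Q_i,R_i\le\delta$. Then $\sum_j\|G_j\|\le\kappa:=2\beta/\vartheta$, so (10) holds with $E=2\delta(s+\kappa\gamma+\kappa^2s)$. Also, $\Psi\le2(1+\vartheta)/\vartheta$. From (10) and (12),

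$$\lambda_t\le\delta\Big(1+\kappa^2+\frac{\kappa\gamma}{\sqrt C}\Big)\Big(1+\frac{4(1+\vartheta)}{\vartheta\,(1-\sqrt{C_*/C})}\Big).$$

This bound involves neither a horizon nor the number of agents.

### B. The Periodic Modulation

Take one agent with $A=2$, $B=H=1$, $Q=7$ and $R=2$. The Riccati solution is $14$ and the unconstrained gain is $7/4$. By scaling, we may fix $C=1$ and let $x(0)\uparrow1$. Write $x(0)=1-(1-y)2^{-J}$ with an integer $J$ and $y\in(1/7,4/7]$.

The input $u=-1$ for $J$ steps reaches $x(J)=y$, where the unconstrained regulator is admissible. Set $P_J=14y$ and $P_t=7x(t)+2P_{t+1}$. The optimality conditions hold with $\lambda_t=P_{t+1}-2>0$ for $t<J$ and zero prices afterward. Summing the geometric series gives, as $J\to\infty$,

$$(C-C_*)\lambda_t\to\tfrac{14}3(1-y)(2+7y)\,2^{-t-1}.$$

The prefactor equals $12$ at both ends of the range of $y$ and $13.5$ at its midpoint. Its mean with respect to $\log(1-y)$ is $9/\log2$, in agreement with (14), since $\bar\ell=Q+R=9$. Thus the logarithmic mean in Theorem 4 cannot be replaced by an ordinary limit.

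## VIII. Conclusion

Under Assumption 1, an infinite-horizon competitive equilibrium exists whenever the welfare problem is feasible. With quadratic consumption and constant supply, the price diverges at a positive critical supply, and for almost every initial state its shape is independent of preferences. When no pole lies on the unit circle and the relevant poles are non-resonant, the least unstable agents present in that shape set its level. Under the spectral conditions of Theorem 6, the admissible weights must shrink in proportion to the margin, with an additional iterated logarithm when a generic single-input oscillator is present.

Two questions remain open here. We have not determined the price level for poles on the unit circle, which arise in storage models. For oscillatory agents outside (S0) and (S1), the bounds in Theorem 6(i) differ by a factor of $\log(1/\epsilon)$.
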